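\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathrm{E}}

\title{Dynamic Batching with Deterministic Linear Processing Times:
A Mean-Value Proof of Inoue's Latency Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A GPU-based inference server saves time by processing its waiting jobs
as one batch. Inoue obtained a closed-form upper bound on the mean
latency of such a server, assuming Poisson arrivals, no limit on the
batch size, a deterministic processing time that grows linearly with
the batch size, and a load below capacity. We give a short proof of
this bound under the same assumptions. The mean waiting time of a job
is an affine function of its mean processing time, and the mean
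processing time is in turn an affine function of the mean waiting
time. Each relation comes from averaging over a batch, and the bound
follows by solving the two together. The proof needs no generating
function and no formula for the moments of the batch size.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Inference with a deep neural network is often offloaded to a server
equipped with a GPU. Each run of the network on the GPU has a fixed
overhead, so the server groups its waiting jobs and runs them
together. Under this dynamic batching, a job's latency depends both on
the batch it finds in progress and on the number of jobs that join its
own batch.

Inoue \cite{Inoue21} modeled such a server as a queue with Poisson
arrivals of rate $\lambda$, in which all waiting jobs enter the next
batch and a batch of size $b$ takes exactly $\alpha b+\tau_0$ time
units. The main result \cite[Theorem 2]{Inoue21} is a closed-form
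upper bound on the mean latency for $\lambda\alpha<1$. Its proof first
derives the generating function of the number of jobs in the system,
using a sample-path matching of arrivals with departures and the
length-biased batch size. Differentiation gives the mean latency in
terms of two moments of the stationary batch size. These moments are
computed from an embedded Markov chain and then eliminated in favor of
the idle probability, which is finally bounded.

Related models have been analyzed by transforms. Avi-Itzhak and Halfin
\cite{AviItzhak89} studied gated M/G/1 queues without a fixed
overhead. Takine \cite[Section 4]{Takine26} recently extended Inoue's
model to random per-job and overhead times, and obtained the
Laplace--Stieltjes transform of the latency. That result says more
than a bound on the mean. Its derivation uses the generating function
of the batch size and the joint transform of the age and the residual
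life of a batch.

The purpose of this paper is to prove Inoue's theorem directly from
two linear equations. Split the latency of a job into its waiting time
$V$ and its processing time $S$, as is also done in
\cite[Remark 1]{Inoue21} and \cite[Theorem 12]{Takine26}. With
$\rho=\lambda\alpha$ and the server utilization $u$, the equations are
\[
2\E[V]=\rho\E[S]+\tau_0u,
\qquad
\E[S]=2\rho\E[V]+\alpha+\tau_0.
\]
The key observation is that both hold for the same reason. On average,
an arriving job finds \emph{half of the current batch's duration}
still to run, and \emph{half of the other members of its own batch}
already waiting. Little's law, applied to the server in the first case
and to the buffer in the second, turns these statements into the two
equations.

Combining Little's law with PASTA (Poisson arrivals see time averages)
is the classical mean-value method. See Bertsekas and Gallager
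\cite[Section 3.5]{Bertsekas92} for the residual-time argument in
M/G/1 and gated reservation systems, and Winands, Adan, and van Houtum
\cite{Winands06} for polling systems. Both laws are already used in
\cite{Inoue21}, and the two bounds on $u$ in our last step are also
taken from there. Our contribution is the pair of equations above,
which replaces Lemmas 1--4 of \cite{Inoue21}.

Section \ref{sec:model} describes the model, and Section
\ref{sec:analysis} contains the whole proof. Section
\ref{sec:numerical} illustrates the accuracy of the bound, and Section
\ref{sec:conclusion} concludes.

\section{Model}
\label{sec:model}

Jobs arrive in a Poisson stream of rate $\lambda>0$ at a single server
with an unlimited buffer. The system is empty at time $0$. As soon as
the server is free and some job is present, the server takes all jobs
present as one batch. The members of a batch leave together when it is
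completed, and jobs arriving in the meantime wait for the next batch.
Throughout, we work under the hypotheses of
\cite[Section 3.3]{Inoue21}:

\begin{assumption}
\label{assumption:linear}
A batch of size $b$ ($b=1,2,\ldots$) is processed in exactly
$\tau^{[b]}=\alpha b+\tau_0$ time units, where $\alpha>0$,
$\tau_0\geq0$, and $\rho:=\lambda\alpha<1$.
\end{assumption}

In particular, $\tau^{[1]}=\alpha+\tau_0$ and
\begin{equation}
\tau^{[b]}=\tau^{[1]}+\alpha(b-1)\leq b\tau^{[1]}.
\label{eq:tau}
\end{equation}

For a job in steady state, let $V$ be its time in the buffer, $S$ the
processing time of its batch, and $W=V+S$ its latency. At time $t$,
let $Q_t$ be the number of jobs in the buffer, $M_t$ the number being
processed, and $R_t$ the remaining processing time of the current
batch, with $M_t=R_t=0$ when the server is idle. We write $Q$, $M$,
and $R$ for their steady-state versions, and $u=\Pr(M>0)$ for the
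utilization.

\section{Queueing Analysis}
\label{sec:analysis}

\subsection{Preliminaries}

We first check that the steady state exists and that $\E[S]$ is
finite. Both facts are taken for granted in \cite{Inoue21}, and a
reader who grants them may skip Lemma \ref{lemma:finite}. Its proof
uses only basic properties of countable Markov chains
\cite[Chapter I]{Asmussen03}. Let $B_n$ be the size of the $n$th
batch, and $K$ the number of batches in the first busy period.

\begin{lemma}
\label{lemma:finite}
Under Assumption \ref{assumption:linear},
$\E[B_1^2+\cdots+B_K^2]<\infty$.
\end{lemma}

\begin{proof}
Let $A_n$ count the arrivals during the $n$th batch, with $A_0=0$, so
that $B_{n+1}=\max(A_n,1)$. Given $A_0,\ldots,A_n$, the variable
$A_{n+1}$ is Poisson with mean
$m_n=\lambda\tau^{[B_{n+1}]}\leq\rho A_n+\lambda\tau^{[1]}$. Thus
$(A_n)$ is a Markov chain whose transition probabilities are all
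positive, and $K$ is its first return time to $0$. Since
$\E[A_{n+1}^2\mid A_n]=m_n^2+m_n\leq(m_n+1)^2$, the triangle
inequality in $L^2$ gives
\[
\|A_{n+1}\|_2\leq\rho\|A_n\|_2+\lambda\tau^{[1]}+1.
\]
Hence $\E[A_n^2]$ is bounded. The chain is then positive recurrent,
since otherwise $\Pr(A_n=k)\to0$ for every $k$. By Fatou's lemma, its
limiting distribution $(p_k)$ has a finite second moment. State $k$
occurs on average $p_k/p_0$ times among $A_0,\ldots,A_{K-1}$, so the
expectation in question is $\sum_k\max(k,1)^2p_k/p_0<\infty$.
\end{proof}

The system regenerates each time it empties, and an idle period has
mean $1/\lambda$. A batch of size $b$ adds $b$ to the number of jobs
served, at most $b\tau^{[1]}$ to the busy time, and at most
$b^2\tau^{[1]}$ to the sum of the jobs' processing times. By Lemma
\ref{lemma:finite}, these three totals over a cycle have finite means.
The renewal-reward theorem \cite[Chapter VI]{Asmussen03} therefore
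identifies the steady-state mean of each non-negative quantity above
with its almost sure long-run average, over jobs or over time, and
gives $\E[S]<\infty$. We take these averages along the instants at
which the system empties, so that no batch is left incomplete.

We use two standard laws. Little's law \cite{Little61} equates the
mean number of jobs in a part of the system with the arrival rate
times the mean time spent there:
\begin{equation}
\E[Q]=\lambda\E[V],
\qquad
\E[M]=\lambda\E[S].
\label{eq:little}
\end{equation}
PASTA \cite{Wolff82} states that a process whose history is
independent of the future increments of a Poisson stream has the same
long-run distribution just before arrivals as over time. It applies to
$Q_t$ and $R_t$, which are determined by the arrivals up to time $t$.

\subsection{Two Mean-Value Equations}

\begin{lemma}
\label{lemma:equations}
Under Assumption \ref{assumption:linear},
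\begin{align}
2\E[V]&=\rho\E[S]+\tau_0u,
\label{eq:V}
\\
\E[S]&=2\rho\E[V]+\tau^{[1]}.
\label{eq:S}
\end{align}
\end{lemma}

\begin{proof}
A job waits exactly for the remaining processing time that it finds on
arrival, so $\E[V]=\E[R]$ by PASTA. During a batch, $M_t$ is constant
and $R_t$ falls linearly from $\alpha M_t+\tau_0$ to $0$. Hence $2R_t$
and $\alpha M_t+\tau_0$ have the same integral over each batch.
Averaging over time gives
\[
2\E[V]=2\E[R]=\alpha\E[M]+\tau_0u,
\]
which is (\ref{eq:V}) by (\ref{eq:little}).

The buffer is emptied whenever a batch starts. The members of a batch
of size $b$ therefore find $0,1,\ldots,b-1$ jobs in the buffer on
arrival, or $(b-1)/2$ on average. Each of them has processing time
$\alpha(b-1)+\tau^{[1]}$. Averaging over jobs and using PASTA gives
\[
\E[S]=2\alpha\E[Q]+\tau^{[1]},
\]
which is (\ref{eq:S}) by (\ref{eq:little}).
\end{proof}

\subsection{Upper Bounds on the Mean Latency}

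The main theorem now follows by solving these two equations.

\begin{theorem}[Inoue {\cite[Theorem 2]{Inoue21}}]
\label{theorem:main}
In the model of Section \ref{sec:model}, under Assumption
\ref{assumption:linear}, we have $\E[W]\leq\min(\phi_0,\phi_1)$, where
\begin{align*}
\phi_0&=\frac{\alpha+\tau_0}{2(1-\lambda\alpha)}
\left(1+2\lambda\tau_0+\frac{1-\lambda\tau_0}{1+\lambda\alpha}\right),
\\
\phi_1&=\frac{3}{2}\cdot\frac{\tau_0}{1-\lambda\alpha}
+\frac{\alpha}{2}\cdot\frac{\lambda\alpha+2}{1-\lambda^2\alpha^2}.
\end{align*}
Moreover, $\phi_0\leq\phi_1$ if and only if
$\lambda\leq1/(\alpha+\tau_0)$.
\end{theorem}

\begin{proof}
Since $\E[S]$ is finite, so is $\E[V]$ by (\ref{eq:V}). Multiply
(\ref{eq:V}) by $1+2\rho$ and (\ref{eq:S}) by $2+\rho$, and add. After
collecting terms, $\E[V]$ and $\E[S]$ both have coefficient
$2(1-\rho^2)$, so that
\begin{equation}
\E[W]=F(u),
\qquad
F(x):=\frac{(2+\rho)\tau^{[1]}+(1+2\rho)\tau_0x}{2(1-\rho^2)}.
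\label{eq:W}
\end{equation}
Clearly $u\leq1$. Also $u\leq\lambda\tau^{[1]}$, because by
(\ref{eq:tau}) the server spends at most $\tau^{[1]}$ per job. As $F$
is non-decreasing, $\E[W]$ is at most each of
\begin{align*}
F(\lambda\tau^{[1]})
&=\tau^{[1]}\cdot
\frac{(1+\rho)(1+2\lambda\tau_0)+1-\lambda\tau_0}{2(1-\rho^2)}
=\phi_0,
\\
F(1)&=\frac{3(1+\rho)\tau_0+(2+\rho)\alpha}{2(1-\rho^2)}=\phi_1.
\end{align*}
If $\tau_0>0$, then $F$ is strictly increasing, so $\phi_0\leq\phi_1$
is equivalent to $\lambda\tau^{[1]}\leq1$. If $\tau_0=0$, both
inequalities hold, because $F$ is constant and
$\lambda\tau^{[1]}=\rho<1$.
\end{proof}

\begin{remark}
With $u=1-\pi_0$, where $\pi_0$ is the idle probability,
(\ref{eq:W}) is a rearrangement of \cite[Lemma 4]{Inoue21}. The
argument thus recovers the exact identity behind the bound as well.
\end{remark}

\section{Numerical Evaluation}
\label{sec:numerical}

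Simulations and GPU measurements supporting the bound are reported in
\cite{Inoue21}, and $u$ can be computed from the infinite series and
products in \cite{Takine26}. Equation (\ref{eq:W}) also allows a quick
check of the accuracy.

Put $a=\lambda\tau^{[1]}$. Given the past, a batch ends its busy
period with probability at most $e^{-a}$, so $\E[K]\geq e^{a}$. A busy
period therefore has mean at least $\tau^{[1]}e^{a}$, while an idle
period has mean $1/\lambda$. Hence $u\geq a/(a+e^{-a})$, and
\begin{equation}
F\left(\frac{a}{a+e^{-a}}\right)\leq\E[W]\leq F(\min(1,a))
=\min(\phi_0,\phi_1).
\label{eq:two-sided}
\end{equation}
Table \ref{table:bounds} evaluates both sides for the Tesla V100
parameters fitted in \cite{Inoue21}. At $\rho=0.3$ they already differ
by less than $0.2\%$.

\begin{table}[ht]
\centering
\caption{The bounds (\ref{eq:two-sided}) on $\E[W]$ in milliseconds,
rounded to three decimals ($\alpha=0.1438$, $\tau_0=1.8874$).}
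\label{table:bounds}
\begin{tabular}{|c|c|c|c|c|}
\hline
$\rho$ & 0.05 & 0.1 & 0.3 & 0.5\\
\hline
Lower bound & 2.700 & 3.130 & 4.221 & 5.902\\
Upper bound & 2.822 & 3.298 & 4.226 & 5.902\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

We reproved Inoue's bound on the mean latency of a stable
dynamic-batching server with Poisson arrivals, unlimited batch size,
and deterministic linear processing times. Averaging over the duration
of a batch gave one linear equation for the mean waiting and
processing times, and averaging over its members gave another.
Together they express the mean latency as an affine function of the
utilization. The bounds $\phi_0$ and $\phi_1$ are the values of this
function at $\lambda(\alpha+\tau_0)$ and at $1$.

\end{document}
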